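# Binning the common message in the cognitive interference channel: a worst-case factor of two in primary rate, up to logarithmic terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unified inner bound of Rini, Tuninetti and Devroye for the discrete memoryless cognitive interference channel contains the achievable regions that preceded it. We ask how much it adds to its two closest competitors. It equals the five-inequality region of Cao and Chen, provided the primary input there is generated from the primary codewords. The region of Jiang, Marić, Goldsmith and Cui, as recorded by Rini et al., is up to closure the unified region with one feature removed: the binning of the cognitive common message.

Removing this feature never lowers a maximal weighted sum rate that weights the primary user at least as much as the cognitive user. For every other pair of positive weights, the loss is unbounded over channels. On every channel, each rate pair keeps its whole cognitive rate and half of its primary rate, up to an additive term logarithmic in the primary rate. The fraction one half is best possible, on a family of channels whose capacity region we determine.

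## I. Introduction

In the cognitive interference channel (CIFC) [6], two transmitter-receiver pairs share a medium, and the cognitive transmitter is given the primary message in advance. Rini, Tuninetti and Devroye [1], [2] combined rate-splitting, superposition and binning into one region $\mathcal R_{RTD}$ for the discrete memoryless case (DM-CIFC). Their comparisons establish inclusions but exhibit no channel on which an inclusion is strict. The related results are as follows.

- **Inner bounds.** Whether $\mathcal R_{RTD}$ exceeds the region of Cao and Chen [3] is left undecided in [1, App. C]. In [1, App. D], the region of Jiang et al. [4] is described as smaller because it has two additional rate constraints.
- **Capacity results.** Solved classes include very strong interference [7], a deterministic cognitive output [2], a more capable cognitive receiver [9], and Z-channels with a deterministic primary link [8]. A binned common message achieves capacity for a semi-deterministic class in [10], but that model requires the primary receiver to decode the cognitive message.
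- **Redundant and necessary features.** Some constraints of the Han–Kobayashi region disappear in the union over distributions [11]. The common layer of Marton's broadcast region cannot be removed [12]. Independent and superposed codebooks are compared in [13].
- **Limits of these bounds.** Marton's region was recently shown to be strictly suboptimal [15]. That separation concerns a single transmitter and does not distinguish the regions considered here.

We study the binning of the cognitive *common* codeword against the primary input. Both receivers decode this codeword, and the scheme already has a binned private codeword and a second common codeword. Is this extra binning ever needed, and how much can it be worth?

We show that it accounts for the entire difference between $\mathcal R_{RTD}$ and the region of [4] recorded in [1]; the two additional constraints cost nothing. At a given cognitive rate, and up to logarithmic terms in both rates, its worst-case value is exactly a factor of two in primary rate. All comparisons concern single-letter regions and finite alphabets.

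## II. Channel Model

The channel $p_{Y_1,Y_2|X_1,X_2}$ is memoryless. The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$. The cognitive input $X_1^n$ is a function of $(W_1,W_2)$, and the primary input $X_2^n$ is a function of $W_2$. Receiver $i$ must recover $W_i$ with vanishing average error probability. Logarithms are binary, $x^+=\max\{x,0\}$, and $X=(X_1,X_2)$.

Group the auxiliary variables of [1] as
$$U=U_{2c},\quad V=(U_{2c},U_{1c}),\quad A=(V,U_{1pb}),\quad B=(V,X_2,U_{2pb}).$$
Call a finite tuple $(U,V,A,B,X)$ *nested* if $U$ is a function of $V$, $V$ is a function of each of $A$ and $B$, and $X_2$ is a function of $B$. The outputs depend on the tuple only through $X$. Every nested tuple is an admissible choice in [1]. Put
$$\gamma=I(V;X_2|U),\qquad \alpha=I(A;X_2|V),\qquad \beta=I(A;B|V),$$
$$a_0=I(A;Y_1),\qquad a_1=I(A;Y_1|U),\qquad a_2=I(A;Y_1|V),$$
$$b_0=I(B;Y_2),\qquad b_1=I(B;Y_2|U),\qquad b_2=I(B;Y_2|V),$$
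$$b_3=I(B;Y_2|U,X_2),\qquad b_4=I(B;Y_2|V,X_2).$$
Note that $\beta\ge\alpha$ and $\gamma+\alpha=I(A;X_2|U)$.

The region $\mathcal R_{RTD}$ of [1, Thm. 1] consists of the pairs
$$R_1=R_{1c}+R_{1pb},\qquad R_2=R_{2c}+R_{2pa}+R_{2pb}$$
for which some nested tuple and nonnegative rates satisfy, with $L_x=R_x+R'_x$,
$$
\begin{aligned}
R'_{1c}&\ge\gamma &&\text{(1a)}\\
R'_{1c}+R'_{1pb}&\ge\gamma+\alpha &&\text{(1b)}\\
R'_{1c}+R'_{1pb}+R'_{2pb}&\ge\gamma+\beta &&\text{(1c)}\\
R_{2c}+R_{2pa}+L_{1c}+L_{2pb}&\le b_0+\gamma &&\text{(1d)}\\
R_{2pa}+L_{1c}+L_{2pb}&\le b_1+\gamma &&\text{(1e)}\\
R_{2pa}+L_{2pb}&\le b_2+\gamma &&\text{(1f)}\\
L_{1c}+L_{2pb}&\le b_3+\gamma &&\text{(1g)}\\
L_{2pb}&\le b_4 &&\text{(1h)}\\
R_{2c}+L_{1c}+L_{1pb}&\le a_0 &&\text{(1i)}\\
L_{1c}+L_{1pb}&\le a_1 &&\text{(1j)}\\
L_{1pb}&\le a_2. &&\text{(1k)}
\end{aligned}
$$
These pairs are achievable [1], [2]. The primed rates are binning rates.

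Let $\mathcal R_0$ be the subregion with $R'_{1c}=0$, which forces $\gamma=0$. It retains both common messages, both private messages, and all binning of the private codewords.

## III. The value of binning the common message

Both regions have a short description. All proofs are in the Appendix.

**Lemma 1.** *A nonnegative pair lies in $\mathcal R_{RTD}$ if and only if some nested tuple satisfies*
$$
\begin{aligned}
R_1&\le a_1-\gamma-\alpha &&\text{(2a)}\\
R_2&\le b_0 &&\text{(2b)}\\
R_1+R_2&\le a_2+b_0-\beta &&\text{(2c)}\\
R_1+R_2&\le a_0+b_2-\beta &&\text{(2d)}\\
2R_1+R_2&\le a_0+a_2+b_1-\beta-\gamma-\alpha. &&\text{(2e)}
\end{aligned}
$$
*It lies in $\mathcal R_0$ if and only if such a tuple exists with $\gamma=0$.*

**Theorem 1.** *For every DM-CIFC and every $(R_1,R_2)\in\mathcal R_{RTD}$:*

*(i) $(R_1-c,\,R_2+c)\in\mathcal R_0$ for some $c\in[0,R_1]$.*

*(ii) With $\eta=\log(R_2+2)+3$,*
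$$\big((R_1-\eta)^+,\ (R_2/2-\eta)^+\big)\in\mathcal R_0 .$$

The following channels match this guarantee. Fix integers $k\ge2$ and $r\ge1$. Let $\mathbb F$ be the field with $2^{kr}$ elements, and fix $\mathcal J\subset\mathbb F$ with $|\mathcal J|=2^r$.

- **Tx2 (primary)** sends a polynomial $X_2=S$ over $\mathbb F$ of degree less than $k$.
- **Tx1 (cognitive)** sends $X_1=(J,M)\in\mathcal J\times\mathbb F^k$.
- **Rx1** always observes $G=(J,S(J))$. It also observes $M$ with probability $1/k^2$, and an erasure symbol otherwise.
- **Rx2** always observes $J$. It also observes $(S,M)$ with probability $1/k$, and an erasure symbol otherwise.

The erasures are independent of each other and of the inputs.

**Theorem 2.** *The capacity region of this channel equals $\mathcal R_{RTD}$ and consists of the nonnegative pairs with*
$$R_1\le 2r,\qquad R_1+R_2\le(2k+1)r. \tag{3}$$
*Every pair in $\mathcal R_0$ also satisfies*
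$$R_1+\frac{R_2}{k+1}\le 3r+\log(2k). \tag{4}$$

At $R_1=2r$, the capacity region allows $R_2=(2k-1)r$. The region $\mathcal R_0$ allows at most $(k+1)(r+\log(2k))$.

**Corollary 1.**

*(a) Let $\mu_1,\mu_2\ge0$. If $\mu_2\ge\mu_1$ or $\mu_2=0$, the suprema of $\mu_1R_1+\mu_2R_2$ over $\mathcal R_0$ and $\mathcal R_{RTD}$ agree on every DM-CIFC. If $0<\mu_2<\mu_1$, their difference is unbounded over DM-CIFCs.*

*(b) The fraction $1/2$ in Theorem 1(ii) cannot be increased, even if $\eta$ is replaced by any channel-independent function that is $o(R_1+R_2)$.*

*(c) If $(R_1,R_2)\in\mathcal R_{RTD}$, then $\frac23\big((R_1-\eta)^+,(R_2-\eta)^+\big)\in\mathcal R_0$. No factor above $3/4$ is valid, even with $\eta$ as in (b).*

The intuition for Theorem 2 is that Rx1 overhears one symbol of the primary input. Binning makes the codeword sent through $M$ depend on these overheard symbols. It then carries primary information to Rx2 while remaining decodable at Rx1. A similar use of overheard signals is familiar from broadcasting with feedback [17].

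The primary common codeword cannot do the same job, because the overheard position depends on $W_1$. Fixing $J$, or giving $M$ to the primary user, costs half of the cognitive rate. Making many evaluations of $S$ predictable reveals all of $S$ and costs about half of the primary rate.

## IV. Comparison with existing achievable regions

In [3] and [4], an auxiliary variable $T$ represents the primary private codeword. It replaces $X_2$ in the definitions of $B$, $\gamma$ and $\alpha$. We take $X_2$ to be generated from $(U_{2c},T)$, conditionally independently of $X_1$ and the other auxiliary variables.

This condition is explicit in the version of [4] recorded in [1]. The factorization printed in [3] does not state it. We impose it there because these are the only codewords available to Tx2.

### A. Cao and Chen's region

After exchanging user indices, the region $\mathcal R_{CC}$ of [3, Thm. 1] is (2) with $T$ in place of $X_2$. These are the five inequalities used in [1, App. C].

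**Theorem 3.** *With the convention above, $\mathcal R_{CC}=\mathcal R_{RTD}$ on every DM-CIFC.*

### B. Jiang et al.'s region

Let $\mathcal R_{JMGC}$ be the region of [4, Thm. 4.1] as recorded in [1, App. D]. There, $U_{1c}$ is independent of $(U_{2c},T)$ and $R'_{1c}=R_{2pb}=0$. The constraints are (1a)–(1f), (1i)–(1k), and
$$R_{2c}+R_{2pa}+L_{2pb}\le I(B;Y_2|U_{1c}),\qquad R_{2c}+L_{1pb}\le I(A;Y_1|U_{1c}). \tag{5}$$

**Theorem 4.** *On every DM-CIFC, $\mathcal R_{JMGC}$ and $\mathcal R_0$ have the same closure, whether or not (5) is imposed.*

Theorems 1 and 2 and Corollary 1 therefore hold with the closure of $\mathcal R_{JMGC}$ in place of $\mathcal R_0$. Its inclusion in $\mathcal R_{RTD}$ is strict, for example at $k=4$, $r=8$.

### C. Marić et al.'s region

With only a common cognitive codeword $V$, the region of [5, Thm. 1] contains all nonnegative pairs satisfying
$$R_1\le I(V;Y_1)-I(V;X_2),\quad R_2\le I(X_2;Y_2,V),\quad R_1+R_2\le I(V,X_2;Y_2).$$
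On the channel of Theorem 2, take independent uniform inputs and $V=(G,M)$. By the calculation in Appendix C, the three bounds are $2r$, $(2k-1)r$ and $(2k+1)r$. Thus $\mathcal R_{JMGC}$ does not contain this older region, contrary to a claim reported in [1, Sec. IV].

## V. Conclusion

Under the conventions of Section IV, the unified inner bound equals the region of Cao and Chen. It improves on that of Jiang et al. only by binning the cognitive common message. This never increases the maximal sum rate. Up to logarithmic terms, its worst-case effect at a given cognitive rate is to double the primary rate.

We have not determined whether the logarithmic term is necessary. Nor have we located the best factor for scaling both rates together within the interval $[2/3,3/4]$.

## Appendix

### A. Proof of Lemma 1

**Necessity.** The inequalities (2a)–(2e) follow, in order, from
$$\text{(1j)}-\text{(1b)},\qquad \text{(1d)}-\text{(1a)},\qquad \text{(1d)}+\text{(1k)}-\text{(1c)},$$
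$$\text{(1f)}+\text{(1i)}-\text{(1c)},\qquad \text{(1e)}+\text{(1i)}+\text{(1k)}-\text{(1b)}-\text{(1c)}.$$
In the second combination we discard nonnegative rates. Constraints (1g) and (1h) are not used.

**Reduction of the tuple.** Suppose that a nonnegative pair satisfies (2). As in [11], we change the distribution when a constraint obstructs a rate assignment. For the current tuple, define
$$c=(R_1+\alpha-a_2)^+,\qquad \kappa=(R_1+\beta-a_2)^+,\qquad \rho=\kappa-c.$$
Then $0\le\rho\le\beta-\alpha$, and $\rho=\beta-\alpha$ if $c>0$. We arrange that
$$a_2\ge\alpha,\qquad (c>0\ \text{ or }\ U=V),\qquad \rho\le b_4,\qquad \kappa\le b_3. \tag{6}$$
Each step below preserves (2), and either preserves $\gamma$ or sets it to zero.

1. *If $a_2<\alpha$, replace $A$ by $V$.* The terms $a_0,a_1$ fall by $a_2$, and $a_2,\alpha,\beta$ become zero. Since $a_2<\alpha\le\beta$, no right-hand side of (2) falls. The first condition of (6) now holds.

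2. *If $c=0$, replace $U$ by $V$.* Inequality (2a) becomes $R_1\le a_2-\alpha$, which holds. Inequalities (2b)–(2d) are unchanged, and (2e) becomes the sum of (2a) and (2d). The first two conditions now hold.

3. *If $c>0$ and $\rho>b_4$, replace $B$ by $(V,X_2)$.* The terms $b_0,b_1,b_2$ fall by $b_4$, while $\beta$ falls by $\rho$. Hence (2a) and (2c)–(2e) persist. The new (2c) implies (2b), because $c>0$. Now $\rho=0$.

After step 3, the third condition holds if $c>0$. If $c=0$, it coincides with the fourth, since $U=V$ and $\rho=\kappa$.

4. *If $\kappa>b_3$, replace $V$ by $U$ and $B$ by $(U,X_2)$.* Before the replacement, (2c) and (2e) give
$$R_2\le b_0-\kappa<I(U,X_2;Y_2),$$
$$R_1+R_2\le a_0+b_1-\kappa-\gamma-\alpha<a_0+I(X_2;Y_2|U)-I(A;X_2|U).$$
These are the new (2b) and (2d). Inequality (2a) is unchanged, and adding it to these two gives the new (2c) and (2e). The new tuple has $U=V$ and $\alpha=\beta\le a_2-R_1$. Thus $c=\kappa=0$, and all of (6) holds.

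**Assignment of the rates.** Under (6), we have $c\le R_1$. Set
$$R_{1c}=c,\quad R_{1pb}=R_1-c,\quad R_{2pb}=0,\quad R'_{1c}=\gamma,\quad R'_{1pb}=\beta-\rho,\quad R'_{2pb}=\rho.$$
Constraints (1a)–(1c), (1g), (1h) and (1k) hold directly. Constraint (1d) reads $R_2+\kappa\le b_0$, which is (2b) or (2c).

Put $\Lambda=L_{1c}+L_{1pb}=R_1+\gamma+\beta-\rho$. If $c>0$, then $\Lambda=R_1+\gamma+\alpha\le a_1$. If $c=0$, then $U=V$ and $\Lambda=L_{1pb}\le a_2=a_1$. This proves (1j).

The remaining constraints ask for a split $R_2=R_{2c}+R_{2pa}$ with
$$0\le R_{2c}\le a_0-\Lambda,\qquad 0\le R_{2pa}\le\min\{b_1-\kappa,\ b_2+\gamma-\rho\}.$$
The upper limits are nonnegative, since $a_0\ge a_1$, $b_1\ge b_3$ and $b_2\ge b_4$.

The inequality $R_2\le a_0-\Lambda+b_2+\gamma-\rho$ is (2d). The inequality $R_2\le a_0-\Lambda+b_1-\kappa$ is (2e) if $c>0$, and (2d) if $c=0$. So the split exists. If initially $\gamma=0$, the solution has $R'_{1c}=0$. ∎

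**Two consequences.** First, both regions are closed under lowering rates within the nonnegative quadrant. They are also convex: appending a time-sharing variable to $U,V,A,B$ averages the conditional terms and makes $a_0,b_0$ at least their averages.

Second, (2a) and (2b) imply
$$R_1\le I(A;Y_1|U,X_2)\le I(X_1;Y_1|X_2),\qquad R_2\le I(X;Y_2). \tag{7}$$
The tuple $U=V=B=X_2$, $A=X$ attains $(I(X_1;Y_1|X_2),0)$. The tuple with $U,V,A$ constant and $B=X$ attains $(0,I(X;Y_2))$. Hence the projections of any point of $\mathcal R_{RTD}$ onto the axes lie in $\mathcal R_0$, and are attained with $U=V$.

### B. Proof of Theorem 1

Fix a nested tuple and a solution of (1) for $(R_1,R_2)$. The same tuple satisfies (2).

**Give the common layer to the primary user.** If $a_2<\alpha$, then (2c) gives $R_1+R_2\le I(X;Y_2)$. Part (i) then holds with $c=R_1$.

Otherwise let $c=(R_1+\alpha-a_2)^+\le R_1$, and replace $U$ by $V$, so that $\gamma=0$. The pair $(R_1-c,R_2+c)$ satisfies the new (2a) by the choice of $c$. It satisfies (2c) and (2d) because its sum is unchanged. The new (2e) is the sum of (2a) and (2d). Finally, (2b) is unchanged if $c=0$, and for $c>0$ inequality (2c) gives
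$$R_2+c=R_1+R_2+\alpha-a_2\le b_0+\alpha-\beta\le b_0.$$
This proves (i).

For (ii), return to the original tuple. We use one construction for large $\gamma$ and another for small $\gamma$. Tildes denote the quantities of the new tuple.

**Make the primary input common.** Append $X_2$ to $U$, $V$ and $A$. Then
$$\tilde\gamma=\tilde\alpha=0,\qquad \tilde\beta=\beta-\alpha,\qquad (\tilde b_0,\tilde b_1,\tilde b_2)=(b_0,b_3,b_4),$$
$$\tilde a_0\ge a_0,\qquad \tilde a_1\ge a_1-\gamma-\alpha,\qquad \tilde a_2\ge a_2-\alpha.$$
The right-hand sides of (2a)–(2c) do not fall. Constraints (1c), (1g), (1h), (1j) and (1k) give
$$R_1+\gamma+\beta\le L_{1c}+L_{1pb}+L_{2pb}\le\min\{a_1+b_4,\ a_2+b_3+\gamma\}.$$
Also $a_0\ge a_1\ge R_1+\gamma$. The new right-hand sides of (2d) and (2e) are therefore at least, respectively,
$$a_0+b_4-\beta\ge R_1+\gamma,\qquad a_0+(a_2+b_3-\beta)\ge 2R_1+\gamma.$$
By Lemma 1,
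$$(R_1,\min\{R_2,\gamma\})\in\mathcal R_0. \tag{8}$$

**Replace the common codeword by an independent one.** We use the strong functional representation lemma [14, Thm. 1]: for finite random variables $P,Q$, there is a finite $Z$, independent of $P$, such that $Q$ is a function of $(P,Z)$ and
$$I(P;Z|Q)\le\log(I(P;Q)+1)+4.$$
Its use as a substitute for Gel'fand–Pinsker binning also comes from [14].

Apply the lemma to $(X_2,V)$ conditionally on each value of $U$. We obtain $Z$ with $I(Z;X_2|U)=0$, such that $V$ is a function of $(U,X_2,Z)$. By Jensen's inequality,
$$e:=I(Z;X_2|V)\le\log(\gamma+1)+4.$$
Take $Z$ conditionally independent of all other variables given $(V,X_2)$. Then
$$H(V|U,Z)=I(V,Z;X_2|U)=\gamma+e,\qquad I(A;Z|V)\le I(B;Z|V)=e.$$

Consider the nested tuple $\big(U,(U,Z),(A,Z),(B,Z),X\big)$. It has $\tilde\gamma=0$, and none of $a_0,a_1,b_0,b_1$ falls. Moreover,
$$
\begin{aligned}
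\tilde a_2&\ge I(A;Y_1|V,Z)\ge a_2-e, &\qquad \tilde\alpha&=\gamma+e+I(A;X_2|V,Z)\le\gamma+e+\alpha,\\
\tilde b_2&\ge I(B;Y_2|V,Z)\ge b_2-e, &\qquad \tilde\beta&=\gamma+e+I(A;B|V,Z)\le\gamma+e+\beta.
\end{aligned}
$$
The five right-hand sides of (2) fall by at most $e$, $0$, $\gamma+2e$, $\gamma+2e$ and $\gamma+3e$. Hence
$$(R_1-e,\ R_2-\gamma-e)\in\mathcal R_0 \tag{9}$$
whenever both coordinates are nonnegative.

**Choose between the two constructions.** If the pair in (ii) lies on an axis, Appendix A covers it. Otherwise, use (8) when $\gamma\ge R_2/2$. When $\gamma<R_2/2$, we have $e\le\log(R_2/2+1)+4=\eta$, and (9) applies. ∎

### C. Proof of Theorem 2

For any $P,Q$ such that $(P,Q,X)$ is independent of the erasures,
$$
\begin{aligned}
I(P;Y_1|Q)&=I(P;G|Q)+k^{-2}I(P;M|G,Q),\\
I(P;Y_2|Q)&=(1-k^{-1})I(P;J|Q)+k^{-1}I(P;X|Q).
\end{aligned} \tag{10}
$$
The variables $J,G,M,S$ have at most $r$, $(k+1)r$, $k^2r$ and $k^2r$ bits of entropy, respectively.

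**Converse for (3).** This is the strong-interference argument of [7]. Fano's inequality gives $R_1\le\max I(X_1;Y_1|X_2)=2r$.

Given $S$, one can simulate $Y_1$ from $Y_2$: compute $S(J)$, and retain an unerased $M$ with probability $1/k$. Therefore
$$n(R_1+R_2)-o(n)\le I(W_2;Y_2^n)+I(W_1;Y_1^n|W_2)\le I(W_1,W_2;Y_2^n)\le n(2k+1)r.$$

**Achievability of (3).** Take $J,M,S$ independent and uniform. Let $U$ be constant, $V=A=(G,M)$ and $B=X$. Each evaluation of $S$ is uniform on $\mathbb F$, so $\gamma=kr$ and $H(S|G)=(k-1)kr$. By (10),
$$\alpha=\beta=a_2=0,\quad a_0=a_1=(k+2)r,\quad b_0=b_1=(2k+1)r,\quad b_2=(k-1)r.$$
With these values, (2) is exactly (3).

**An entropy inequality.** For an arbitrary joint distribution of $(U,S,J)$, put
$$x=H(J|S,U),\qquad t=I(G;S|U),\qquad y=H(S|G,U).$$
We claim that
$$y\le(k-1)t+k(k-1)\big(r-x+\log(2k)\big). \tag{11}$$

We use conditionally independent copies, a standard device for entropy inequalities [16]. Given $(U,S)$, draw $J_1,\dots,J_k$ independently from the conditional law of $J$, and set $G_i=(J_i,S(J_i))$. Then
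$$y=\sum_{i=2}^k I(S;G_i|G^{i-1},U)+H(S|G^k,U).$$
Each term of the sum equals $H(G_i|G^{i-1},U)-H(G_i|S,U)$, which is at most $t$.

Let $\pi_i=\Pr[J_i\in\{J_1,\dots,J_{i-1}\}]$. Evaluations at $d\le k$ distinct points leave $|\mathbb F|^{k-d}$ possible polynomials. Consequently,
$$H(S|G^k,U)\le kr\sum_{i=2}^k\pi_i.$$
Describing first whether $J_i$ repeats an earlier value gives
$$x=H(J_i|S,U,J^{i-1})\le H(J_i|J^{i-1})\le1+\log k+(1-\pi_i)r.$$
Thus $r\pi_i\le r-x+\log(2k)$, which proves (11).

**The bound on $\mathcal R_0$.** Let $(R_1,R_2)$ satisfy (2) for a nested tuple with $\gamma=0$. Define $x,t,y$ as above, and put $z=k^{-2}H(M|A,S,J)$. By (7) and (10),
$$R_1\le I(A;J|U,S)+k^{-2}I(A;M|U,S,J)\le x+r-z. \tag{12}$$

Next we bound the terms of (2d). Using (10) and $I(B;X|V)\le\beta+H(X|A)$,
$$a_0\le(k+2)r-H(G|A),\qquad b_2\le r+\frac{\beta+H(X|A)}{k}.$$
Since $U$ is a function of $A$, the chain rule gives $H(X|A)\le H(G|A)+y+k^2z$. Hence
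$$R_1+R_2\le(k+3)r-\frac{k-1}{k}\big(H(G|A)+\beta\big)+\frac yk+kz. \tag{13}$$

The assumption $\gamma=0$ enters only now. It gives $\beta\ge\alpha=I(A;S|U)$, and so
$$H(G|A)+\beta\ge I(G;S|A)+I(A;S|U)=I(G,A;S|U)\ge t.$$
Substitute this and (11) into (13). Using $x\le r$ and then (12),
$$
\begin{aligned}
R_1+R_2&\le(k+3)r+k\big(r-x+z+\log(2k)\big)\\
&\le(k+3)r+k\big(2r-R_1+\log(2k)\big).
\end{aligned}
$$
Therefore $(k+1)R_1+R_2\le3(k+1)r+k\log(2k)$, which implies (4). ∎

### D. Proof of Corollary 1

(a) For $\mu_2\ge\mu_1$, use Theorem 1(i). For $\mu_2=0$, use the axis points of Appendix A.

For $0<\mu_2<\mu_1$, take $k=4$. Given a pair in $\mathcal R_0$, put $d_1=2r-R_1$ and $d_2=9r-R_1-R_2$. Both are nonnegative by (3), and (4) reads $4d_1+d_2\ge2r-15$. Relative to the point $(2r,7r)\in\mathcal R_{RTD}$, the weighted loss is
$$(\mu_1-\mu_2)d_1+\mu_2d_2\ge\min\Big\{\frac{\mu_1-\mu_2}{4},\ \mu_2\Big\}(2r-15).$$
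This tends to infinity with $r$.

(b) Given $\theta>1/2$, fix $k$ with $\theta(2k-1)>k+1$. The pair $(2r,(2k-1)r)$ lies in $\mathcal R_{RTD}$. For large $r$, the pair $(2r-o(r),\ \theta(2k-1)r-o(r))$ violates (4).

(c) Combine the point of Theorem 1(ii), with weight $2/3$, and the point $(0,R_2)$, with weight $1/3$. The result dominates the stated pair.

Conversely, scaling $(2r,(2k-1)r)$ by $\theta$ and letting $r\to\infty$ in (4) forces $\theta\le3(k+1)/(4k+1)$. Now let $k\to\infty$. ∎

### E. Proof of Theorems 3 and 4

**Elimination of $T$.** Suppose that (2) holds with $T$ in place of $X_2$. Write $X_2=f(U,T,N)$, where $N$ is finite and independent of the auxiliary variables and $X_1$ jointly. Append $N$ to $U,V,A,B$. The resulting tuple is nested.

By the independence of $N$, none of $a_0,a_1,a_2,b_0,b_1,b_2$ falls, and $\beta$ is unchanged. By data processing,
$$I(A;X_2|U,N)\le I(A;T|U),\qquad I(V;X_2|U,N)\le I(V;T|U).$$
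The terms $\gamma$ and $\alpha$ enter (2) only through their sum. So the new tuple satisfies (2), and it has $\gamma=0$ if $I(V;T|U)=0$.

Lemma 1 now gives $\mathcal R_{CC}\subseteq\mathcal R_{RTD}$. The choice $T=X_2$ gives the reverse inclusion, proving Theorem 3.

The derivation of (2) in Appendix A used neither (1g), (1h) nor (5). The same argument therefore gives $\mathcal R_{JMGC}\subseteq\mathcal R_0$, with or without (5).

**Rational distributions.** A nested tuple with $\gamma=0$ has a law of the form
$$p(u,x_2)\,p(v|u)\,p(a,b,x_1|v,x_2).$$
Every point of $\mathcal R_0$ is a limit of points attained with rational $p(v|u)$. Points on the axes are attained with $U=V$. For other points, perturb $p(v|u)$ on its support and lower both rates slightly, using the continuity of (2).

The reductions in Appendix A either leave $(U,V)$ unchanged or make $U=V$. It thus suffices to consider a solution of (1) with rational $p(v|u)$ and $R'_{1c}=R_{2pb}=0$.

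**Removal of (5).** For a common denominator $m$, write $V=g(U,Z)$, where $Z$ is uniform on $\mathbb Z_m$ and independent of $(U,X_2)$. Generate $(A,B,X_1)$ from $(V,X_2)$ as before. Let $D$ be uniform on $\mathbb Z_m$ and independent of everything else. Choose
$$U_{2c}=(U,D),\quad U_{1c}=Z+D,\quad T=X_2,\quad U_{1pb}=A,\quad U_{2pb}=B.$$

Then $U_{1c}$ is independent of $(U_{2c},T)$, as required. Given $V$, the pair $(Z,D)$ is independent of $(A,B,X,Y_1,Y_2)$. Together with the independence of $D$, this shows that every information term in (1) is unchanged.

Finally, $Z+D$ is independent of $(Y_1,Y_2)$. The right-hand sides of (5) are therefore $b_0$ and $a_0$, and (5) follows from (1d) and (1i). The point lies in $\mathcal R_{JMGC}$, which proves Theorem 4. ∎
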